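# Separating Contagion From Latent Confounding On The Same Ties: A Dichotomy Between Binary And Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing graphical tests for contagion in networks assume that contagion and latent confounding never act together. We study what can be learned when both act on every tie, and find that the answer depends on the outcome model. For binary outcomes, contagion is not globally identified on any network. Arbitrarily weak confounders can make positive contagion look exactly like negative contagion, or like no contagion. On bounded-degree networks with $N$ units, contagion of strength $N^{-c}$ can be made asymptotically indistinguishable from independent coin flips, for every $c>0$. For Gaussian outcomes, contagion is globally identified under a local condition on the network, even when every tie has its own confounder of unknown distribution. We estimate it from a single realization of the network. Identification is never smooth, however: under this condition the minimax rate is $N^{-1/6}$, and it is $(Nd^3)^{-1/6}$ on $d$-regular networks without short cycles.

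## 1. Introduction

Friends may resemble each other because they influence one another, or because they share circumstances that nobody measured. Usually both are true. The practical question is then how much contagion is present, if any.

Wu and Bhattacharya (2024) studied these mechanisms under full interference using segregated graphs (Shpitser, 2015). They gave tests that choose between the two, and extended auto-g-computation (Tchetgen Tchetgen et al., 2021) to handle either one. Their model forbids co-occurrence. They left open whether testing and estimation survive it, and whether smooth, globally identifiable models for it exist. Later graphical work does not settle this. Teh et al. (2026) allow confounding between equilibrium components but not inside one. Meek and Sadeghi (2026), like Sadeghi (2016), allow several edges between two vertices but study conditional independence rather than causal parameters.

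Outside graphical models, Shalizi and Thomas (2011) showed that contagion is generically confounded with latent traits that drive tie formation. Remedies use repeated measurements (Ver Steeg and Galstyan, 2013), negative controls (Egami and Tchetgen Tchetgen, 2024), or sensitivity bounds (Clark, 2026). Confounding confined to ties is much more restrictive, since by itself it leaves non-adjacent units independent. In linear models, peer effects can be identified through covariates when these have a nonzero net spillover (Bramoullé et al., 2009), though they may still be hard to estimate (Hayes and Levin, 2024). They can also be identified from second moments when the error covariance is described by a few parameters (Graham, 2008; Rose, 2017). This last line of work is the closest to our positive result.

We answer the questions of Wu and Bhattacharya for the two standard outcome models, the auto-logistic and auto-normal models of Besag (1974).

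1. **Binary outcomes.** Neither the presence nor the sign of contagion is globally identified, on any network. No test detects contagion at any polynomial rate.
2. **Gaussian outcomes.** Contagion is globally identified on a class of networks that permits clustering, with no instruments and no parametric model for the confounders. We give an estimator and a matching lower bound of order $N^{-1/6}$. The lower bound holds on every network and rules out smooth identification.

For comparison, the contagion coefficient of an unconfounded binary model on a bounded-degree network without isolated units can be estimated at rate $N^{-1/2}$ (Chatterjee, 2007).

## 2. Model and Problem Setup

Let $\mathcal F$ be a known friendship network on $N$ units, with at least one tie and with degrees at most $\Delta$. We write $i\sim j$ for a tie, $W$ for the adjacency matrix, and $K_b=I-bW$. Unit $i$ has covariates $L_i$, a treatment $A_i$ and an outcome $Y_i$. We condition on $(L,A)$ throughout.

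### 2.1 Modeling co-occurrence

We keep the hidden-variable reading of bidirected edges used by Wu and Bhattacharya. Each tie carries a hidden variable $H_{ij}$, and each unit a hidden variable $H_i$. These are independent of each other and of $(L,A)$. They act on unit $i$ through a *hidden field*
$$U_i=f_i\big(H_i,(H_{ij})_{j\sim i}\big).$$
The functions $f_i$ and the laws of the hidden variables are unknown and may vary across the network.

Given $H$, the outcomes are in a contagious equilibrium (Lauritzen and Richardson, 2002). Let $X=X(L,A)$ be a known $N\times p$ matrix of full column rank, with rows $x_i$. It may include friends' treatments and covariates.

In the **binary model**, $Y\in\{-1,1\}^N$ and
$$p(y\mid H)\propto\exp\Big(\beta\sum_{\text{ties }ij}y_iy_j+\sum_i(x_i^\top\gamma+U_i)y_i\Big).\tag{1}$$

In the **Gaussian model**,
$$Y_i\mid Y_{-i},H\ \sim\ \mathcal N\Big(x_i^\top\gamma+U_i+\beta\sum_{j\sim i}Y_j,\ \tau^2\Big).\tag{2}$$
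For fixed $\rho\in(0,1)$ and $\sigma\ge2$, we assume in (2) that $|\beta|\le\rho/\Delta$, $\sigma^{-1}\le\tau\le\sigma$, $\mathbb EU_i=0$ and $\mathbb EU_i^4\le\sigma^4$. The fields need not be Gaussian.

### 2.2 Goals

Our main target is the contagion coefficient $\beta$, which governs the effect of intervening on other units' outcomes. In (2), raising one friend's outcome by one changes $\mathbb E[Y_i\mid \mathrm{do}(y_{-i})]$ by $\beta$. In (1), with $\gamma=0$ and $|U_i|\le h$, switching one friend from $-1$ to $1$ changes it by an amount of order $|\beta|$ with the sign of $\beta$.

We call $\beta$ *globally identified* if any two models with the same observed distribution have the same $\beta$. This includes the case $\gamma=0$, in which covariates and treatments provide no instruments.

## 3. Motivating Example

Consider a hypothetical survey of drinking among students. Each friendship has an unrecorded history that may affect both friends, and drinking may also spread. A natural sign of contagion is correlation between students who are not friends, since tie-level confounding cannot create it. But confounding might *cancel* it. The following informal calculation previews our results.

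Suppose the amount consumed is recorded and follows (2), on a long path. Let $c$ be the correlation between the total disturbances of neighbors. To leading order, the correlation at distance $j$ is
$$(j+1)\beta^j+jc\beta^{j-1}.$$
Taking $c=-3\beta/2$ erases it at distance two but leaves $-\beta^3/2$ at distance three. This residue is visible once $|\beta|^3\gg N^{-1/2}$.

Now suppose the outcome is whether a student drinks, and follows (1). A hidden field then has two effects. It shifts the student's propensity $m_i=\tanh U_i$, and it changes the student's susceptibility to friends, $1-m_i^2$. Dependence between propensities and susceptibilities gives confounding a new degree of freedom at every distance. We show that this is enough to cancel the evidence at any finite number of distances at once.

## 4. Non-Identification With Binary Outcomes

In this section $\gamma=0$. The *unconfounded model* is (1) with $U=0$. The proofs of all numbered lemmas and theorems are in the appendices.

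**Theorem 1.** *Fix integers $\Delta,k\ge1$ and any $h>0$. There are $\beta_0,C>0$, depending only on $\Delta,k,h$, with the following property. For every network with degrees at most $\Delta$ and every $0<|\beta|\le\beta_0$, model (1) with coefficient $\beta$ can achieve each of the following, using fields $U_i\in\{-h,0,h\}$.*

*(a) For any given $\beta'$ with $|\beta'|\le|\beta|$, the outcomes on every connected set of at most $k$ units have exactly the law they have in the unconfounded model with coefficient $\beta'$.*

*(b) Part (a) holds with $\beta'=0$, and in addition*
$$\max_{y}\big|2^N\,\mathbb P(Y=y)-1\big|\le\exp\big(CN|\beta|^{k/3}\big)-1 .$$

*(c) If the network is connected and $N\le k$, the law of $Y$ equals any given distribution in some neighborhood of the uniform one.*

**Corollary 2.** *In the binary model:*

*(i) On every network, neither the presence nor the sign of contagion is globally identified.*

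*(ii) Fix $c>0$ and a sequence of networks of bounded degree. There are models with $\beta=N^{-c}$ whose total variation distance from $N$ independent fair coins tends to zero. Against them, no test of $\beta=0$ has asymptotic power above its level.*

For (i), take $k=N$ and $\beta'\in\{0,-\beta\}$ in part (a), noting that different components of the network are independent. For (ii), take $k>3/c$ in part (b).

Part (c) shows that the failure is not confined to a null set of observed distributions. An open set of them is compatible with both $\beta$ and $-\beta$.

Since $\beta_0$ does not depend on $N$, part (a) also hides contagion of *constant* strength from the law of every neighborhood of a fixed radius. For example, choose $k$ to cover the radius-three neighborhoods used by Wu and Bhattacharya. A model with positive contagion can then have exactly the same expected coding log-likelihoods as an unconfounded model with negative contagion.

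The proof assigns one small perturbation of the fields to each joint cumulant of $Y$. These perturbations interact. After rescaling by suitable powers of $\beta$, however, their first-order effects count systems of disjoint paths and form a triangular matrix. We can then solve for all the perturbations at once, uniformly in $N$.

## 5. Identification and Estimation With Gaussian Outcomes

Model (2) is equivalent to
$$K_\beta Y=X\gamma+\xi,\qquad \xi=U+\zeta,\qquad \zeta\sim\mathcal N(0,\tau^2K_\beta)\text{ independent of }H.\tag{3}$$
Let $\mathcal S$ be the space of symmetric matrices that vanish at all distinct non-adjacent pairs. Then $M=\operatorname{Cov}(\xi)$ lies in $\mathcal S$ and $M_{ii}\ge\tau^2$. It has one unknown entry for every unit and every tie.

### 5.1 Identification

Call a tie *long* if deleting it leaves its endpoints at least six degrees of separation apart. Long ties are local bridges in the sense of Granovetter (1973). Fix an integer $q\ge3$.

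- A unit is *bridged* if it has at least $q$ long ties.
- A unit is *central* if it and all its friends are bridged.
- A tie is *informative* if both endpoints are central.

Let $n$ be the number of informative ties. An informative tie need not be long, and may lie in many triangles. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm.

**Lemma 3.** *There are symmetric matrices $C_0,\dots,C_3$, explicitly computable from the network, with $\|C_l\|_F\le C\sqrt n/q$ for an absolute constant $C$, such that the following holds. For all $M,M'\in\mathcal S$ and $|\beta|,|b|\le1/\Delta$,*
$$(b-\beta)^3\sum_{\text{informative }ij}(M_{ii}+M_{jj})=\sum_{l=0}^3c_l\,\big\langle C_l,\ K_bMK_b-K_\beta M'K_\beta\big\rangle,\tag{4}$$
*where the coefficients $c_l=c_l(\beta,b)$ satisfy $|c_l|\le6$.*

The left side of (4) involves only variances. Since these are positive, no choice of confounders can cancel it.

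**Theorem 4.** *If the network has an informative tie, then $\beta$, $\gamma$ and $M$ are globally identified in the Gaussian model.*

Some condition on the network is needed. On disjoint dyads with $\gamma=0$, a small change in $\beta$ can be absorbed by changing the covariance of nondegenerate Gaussian fields.

### 5.2 Estimation from one realization

The next lemma lets us use all units at once, without selecting a separated subset. Its constants do not depend on the degrees.

**Lemma 5.** *Let $\xi_1,\dots,\xi_N$ be centered functions of finitely many independent variables, each of which is an argument of at most two of the $\xi_i$. If $\mathbb E\xi_i^4\le\sigma_0^4$ for all $i$, then $\|\operatorname{Cov}(\xi)\|\le2\sigma_0^2$. Moreover, for an absolute constant $C$ and every matrix $B$,*
$$\operatorname{Var}(\xi^\top B\xi)\le C\sigma_0^4\|B\|_F^2 .$$

Let $B^{\rm off}$ denote $B$ with its diagonal and its entries on ties set to zero. Our estimator combines linear and quadratic moment equations, a format due to Kelejian and Prucha (1998, 1999) and Lee (2007). The new element is the choice of quadratic moments.

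> **Algorithm 1** for estimating $\beta$ and $\gamma$
>
> 1. For $l=0,\dots,3$, form $C_l^{\rm off}$, $(WC_l+C_lW)^{\rm off}$ and $(WC_lW)^{\rm off}$. Scale the nonzero ones to Frobenius norm one, and call the resulting set $\mathcal B$.
> 2. Let $P$ be the orthogonal projection onto the columns of $(X,WX,W^2X)$.
> 3. With $R=K_bY-Xg$, return a minimizer $(\hat\beta,\hat\gamma)$ of
> $$\|PR\|+\max_{B\in\mathcal B}|R^\top BR|$$
> over $|b|\le\rho/\Delta$ and $g\in\mathbb R^p$.

The same fit estimates the expected potential outcomes $\mathbb E[Y\mid \mathrm{do}(a),L]=K_\beta^{-1}X_a\gamma$, where $X_a=X(L,a)$. We measure how far the assignment $a$ extrapolates from the data by the smallest $\omega(a)\in[0,\infty]$ such that
$$\|X_au+WX_av\|\le\omega(a)\|Xu+WXv\|\quad\text{for all }u,v\in\mathbb R^p.$$

**Theorem 6.** *Suppose $n\ge1$. For each $\alpha\in(0,1)$ there is a constant $C=C(\alpha,\rho,\sigma,p)$ such that in every Gaussian model, with probability at least $1-\alpha$,*
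$$|\hat\beta-\beta|\le C(nq^2)^{-1/6}$$
*and, for all assignments $a$,*
$$\frac1N\big\|K_{\hat\beta}^{-1}X_a\hat\gamma-K_\beta^{-1}X_a\gamma\big\|^2\le\frac{C\,\omega(a)^2}{N}.$$

When $\omega(a)$ is bounded, treatment effects therefore keep their parametric rate, with no preliminary test of mechanisms. The slow rate for $\beta$ cannot be improved.

**Theorem 7.** *There are absolute constants $c,C>0$ such that the following holds on every network. Let $|\beta_*|\le\rho/(2\Delta)$ and $|t|\le\rho/(6\Delta)$. Let $\mathbb P_t$ be the law of $Y$ in the Gaussian model with*
$$\beta=\beta_*+t,\qquad\gamma=0,\qquad\tau=1,\qquad U\sim\mathcal N(0,K_{\beta_*+3t}).$$
*Then $\mathrm{KL}(\mathbb P_{-t}\,\|\,\mathbb P_t)\le Ct^6\operatorname{tr}W^6$. Consequently, every estimator of $\beta$ has error at least*
$$c\min\big\{\rho/\Delta,\ (\operatorname{tr}W^6)^{-1/6}\big\}$$
*with probability at least $1/4$ under one of these laws.*

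The laws $\mathbb P_t$ and $\mathbb P_{-t}$ are at Hellinger distance $O(|t|^3)$, while their coefficients differ by $2|t|$. So $\beta$ is not a locally Lipschitz function of the observed law, and the Fisher information for $t$ vanishes at $t=0$. This singular law is $\mathcal N(0,2K_{\beta_*}^{-1})$, which is also the law of an ordinary unconfounded model.

**Corollary 8.** *The minimax rate for $\beta$ in the Gaussian model is*

*(i) $N^{-1/6}$ on bounded-degree networks with $n$ of order $N$;*

*(ii) $(Nd^3)^{-1/6}$ on $d$-regular networks with no cycle of length at most six, uniformly in $d=\Delta\ge3$.*

For (i), use $\operatorname{tr}W^6\le N\Delta^6$. For (ii), take $q=d$, so that $n=Nd/2$. Then $d^6\le\operatorname{tr}W^6\le5Nd^3$, because $d$ is an eigenvalue and closed walks of length six are counted as in a tree.

**Network asymptotics for estimation.** The condition in (i) holds in small-world networks of the kind studied by Watts and Strogatz (1998). Take any bounded-degree network with $N$ even, however clustered, and add three independent uniform perfect matchings. A cycle of length at most six with $j\ge1$ new ties can be placed in $O(N^j)$ ways, each present with probability $O(N^{-j})$. Here a doubled tie counts as a cycle. Hence, with $q=3$, all but $O_P(1)$ ties are informative.

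## 6. Discussion and Conclusion

When contagion and confounding share ties, the Gaussian model is globally identified on networks with enough long ties, but never smoothly. The binary model is not globally identified on any network.

Binary analyses therefore need further assumptions, and a sign restriction is one candidate. Suppose every $U_i$ is nondecreasing in real-valued hidden variables. The FKG and Harris inequalities then show that $\beta>0$ makes units at distance two positively correlated, whereas they are independent when $\beta=0$.

Several questions remain open. We do not know whether $\beta_0$ in Theorem 1 can be made independent of $k$, which would hide contagion of constant strength from every test. Theorem 1 also leaves open what treatments with nonzero effects can identify as instruments. Finally, the condition in Theorem 4 is sufficient, and we have not characterized all networks on which identification holds.

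## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $\Delta,k,h$. For a set $T$ of units, write $y^T=\prod_{i\in T}y_i$.

### A.1 A family of confounders

For a nonempty set $T$, let $\ell(T)$ be the smallest size of a connected set containing it, or $\infty$ if there is none. Let $\mathcal T=\{T\neq\emptyset:\ell(T)\le k\}$.

**The sets $S_T$ and $O_T$.** Greedily color the connected sets of size at most $k$ with boundedly many integer colors, so that distinct intersecting sets get different colors. For $T\in\mathcal T$, let $S_T$ be the connected superset of size $\ell(T)$ with the least color.

In each connected set $S$, fix a root. Number the units of $S$ by a bijection $f_S:S\to\{1,\dots,|S|\}$, in order of distance from the root within $S$.

Let $c\in S_T\setminus T$. By minimality, $S_T\setminus\{c\}$ is disconnected. Choose a neighbor $u(c)$ of $c$ in a component of $S_T\setminus\{c\}$ that does not contain the root. All units of that component are farther from the root than $c$, so
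$$c\text{ is the lowest-numbered neighbor of }u(c)\text{ in }S_T.\tag{5}$$
In particular, $u$ is injective. Put $O_T=S_T\setminus u(S_T\setminus T)$, so that $|O_T|=|T|$.

**The law of the fields.** We work with $m_i=\tanh U_i$. Let $m_*=\tanh h$, let $\pi$ be uniform on $\{-m_*,0,m_*\}$, and set
$$\chi(m)=\frac{3m}{2m_*^2},\qquad\psi(m)=\frac3{m_*^2}\Big(1-\frac{3m^2}{2m_*^2}\Big).$$
Then $\chi$ is odd, $\psi$ is even, and
$$\mathbb E_\pi\chi=\mathbb E_\pi\psi=0,\qquad\mathbb E_\pi[m\chi]=\mathbb E_\pi[(1-m^2)\psi]=1.\tag{6}$$
For parameters $\theta=(\theta_T)_{T\in\mathcal T}$, define
$$\phi_T(m)=\prod_{i\in O_T}\chi(m_i)\prod_{i\in S_T\setminus O_T}\psi(m_i),\qquad D_\theta(m)=\sum_{\mathcal A}\prod_{T\in\mathcal A}\theta_T\phi_T(m).$$
Here $\mathcal A$ ranges over the subfamilies of $\mathcal T$ whose sets $S_T$ are pairwise disjoint, including the empty family.

**Realization by hidden variables.** For real $\theta$ with $\|\theta\|_\infty$ below a constant, $D_\theta$ is the density with respect to $\pi^{N}$ of fields of the form in Section 2.1. We show this by a parity construction, in the spirit of Evans (2018).

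For each $T$, put independent fair signs on the ties of a spanning tree of $S_T$. Let $H_{ij}$ list all the signs on tie $ij$. Let $s_{T,i}$ be the product of the signs for $T$ on the ties at $i$. For $J\subseteq S_T$, the product $\prod_{i\in J}s_{T,i}$ equals $1$ if $J$ is empty or all of $S_T$. Otherwise it has mean zero, because some tie of the tree has exactly one endpoint in $J$.

Write $\theta_T=\prod_{i\in S_T}\theta_{T,i}$ with $|\theta_{T,i}|=|\theta_T|^{1/|S_T|}$, and let $\phi_{T,i}$ be the factor of $\phi_T$ at $i$. Use $H_i$ to draw $m_i$ with $\pi$-density
$$1+\sum_{T:\,i\in S_T}\theta_{T,i}\,s_{T,i}\,\phi_{T,i}(m_i).$$
The sum has boundedly many terms, so this is a probability density for small $\theta$. Multiplying over $i$ and averaging over the signs gives $D_\theta$.

### A.2 A uniform bound on cumulants

Give each tie a variable $w_{ij}$. Let $\mathbb E_m$ denote expectation over independent signs $y_i$ with means $m_i$, and put
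$$\langle g\rangle_m=\frac{\mathbb E_m\big[g(y)\prod_{ij}(1+w_{ij}y_iy_j)\big]}{\mathbb E_m\big[\prod_{ij}(1+w_{ij}y_iy_j)\big]},\qquad\mu_T=\mathbb E_{\pi^N}\big[D_\theta(m)\langle y^T\rangle_m\big].$$
When every $w_{ij}=\tanh\beta$, the $\mu_T$ are the moments of $Y$ in model (1). The joint cumulant $\kappa_T(w,\theta)$ is the coefficient of $z^T$ in $\log\sum_{T'}\mu_{T'}z^{T'}$. Equivalently, $\mu_T$ is the sum, over partitions of $T$, of the products of the cumulants of the blocks.

**Lemma 9.** *There is a constant $r\in(0,1)$ such that, for every nonempty $T$, $\kappa_T$ is holomorphic on $\{\|w\|_\infty<r,\ \|\theta\|_\infty<r\}$ and satisfies $|\kappa_T|\le r^{-|T|}$ there.*

*Proof.* We use the convergence theorem for cluster expansions (Kotecký and Preiss, 1986; Friedli and Velenik, 2017, Theorem 5.4), in the following form.

> Suppose complex weights on the nonempty subsets of a finite set satisfy $|a(S)|\le\bar a(S)$, where $\sum_{S\ni i}\bar a(S)e^{|S|}\le\delta\le1$ for every $i$. Then the sum of $\prod a(S)$ over all collections of disjoint sets equals
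> $$\exp\sum_{j\ge1}\sum_{S_1,\dots,S_j}\varphi(S_1,\dots,S_j)\,a(S_1)\cdots a(S_j).$$
> The Ursell coefficients $\varphi$ do not depend on the weights. For each $i$, the sum of $|\varphi|\,\bar a(S_1)\cdots\bar a(S_j)$ over the tuples whose union contains $i$ is at most $\delta$.

*A consequence.* Attach independent random variables to the units. Let $(g_\alpha)$ be finitely many functions, where $g_\alpha$ depends on the variables in a nonempty set $S_\alpha$ and $|g_\alpha|\le\bar g_\alpha$. Suppose that, for some $\lambda\ge0$ and all $i$,
$$\sum_{\alpha:\,i\in S_\alpha}\bar g_\alpha e^{(\lambda+2)|S_\alpha|}\le\delta\le1 .$$
Let $\mathcal A$ range over all subfamilies, possibly forbidding certain pairs with overlapping supports. We claim that
$$\mathbb E\sum_{\mathcal A}\prod_{\alpha\in\mathcal A}g_\alpha=\exp\sum_R\Phi_R,\qquad|\Phi_R|\le\bar\Phi_R,\qquad\sum_{R\ni i}\bar\Phi_Re^{\lambda|R|}\le\delta.\tag{7}$$
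Here $\Phi_R$ involves only the variables and functions inside $R$, and $\bar\Phi_R$ depends only on the bounds $\bar g_\alpha$.

To see this, split each $\mathcal A$ into components under overlap of supports. The expectation factors over components. This gives a sum over disjoint sets, in which $\bar a(S)$ is the sum of $\prod\bar g_\alpha$ over connected families with union $S$.

The sum of $\prod\bar g_\alpha e^{(\lambda+1)|S_\alpha|}$ over connected families covering $i$ is at most $\delta$. This follows by induction on the allowed number of members. Deleting a member $\alpha$ that covers $i$ leaves components that meet $S_\alpha$ in distinct units, so they contribute a factor of at most $(1+\delta)^{|S_\alpha|}\le e^{|S_\alpha|}$. Now apply the theorem with the majorants $\bar a(S)e^{\lambda|S|}$, and group the tuples by their union $R$. This proves (7). The series converge uniformly, so they preserve holomorphic dependence on parameters.

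*First application.* Apply (7) under $\mathbb E_m$ to the functions $w_{ij}y_iy_j$ and $z_iy_i$, with $\lambda=2$ and $\delta=1/8$. This is allowed for $|w_{ij}|,|z_i|<r$ when $r$ is small. Dividing by the same identity at $z=0$ gives
$$\Big\langle\prod_i(1+z_iy_i)\Big\rangle_m=\prod_R(1+g_R),\qquad g_R=e^{\Phi_R(z)-\Phi_R(0)}-1 .$$
Each $g_R$ depends on $m_i$ and $z_i$ only for $i\in R$, and $|g_R|\le4\bar\Phi_R$.

*Second application.* Apply (7) under $\pi^N$ to the functions $g_R$ and $\theta_T\phi_T$, forbidding overlaps among the latter, with $\lambda=0$ and $\delta=1$. The $g_R$ contribute at most $1/2$ to the hypothesis, and so do the others when $r$ is small. We obtain
$$\sum_T\mu_Tz^T=\exp\sum_R\Phi'_R,\qquad\sum_{R\ni i}|\Phi'_R|\le1 .$$
Only sets $R\supseteq T$ contribute to the coefficient of $z^T$ in the exponent. Cauchy's estimate now gives the bound. ∎

### A.3 The leading terms

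Substitute
$$w_{ij}=\varepsilon^3,\qquad\theta_T=\varepsilon^{|T|}\eta_T,$$
and put $d(T)=3\ell(T)-2|T|$. Note that $d(T)\ge\ell(T)$.

**Lemma 10.** *If $\ell(T)=\infty$, then $\kappa_T=0$. Otherwise $\kappa_T=\varepsilon^{d(T)}G_T(\varepsilon,\eta)$, where $G_T$ is holomorphic on $\{|\varepsilon|<r,\ \|\eta\|_\infty<1\}$, $|G_T|\le r^{-3\ell(T)}$, and $G_T(0,0)=0$. Moreover, the matrix*
$$J=\big(\partial G_T/\partial\eta_{T'}(0,0)\big)_{T,T'\in\mathcal T}$$
*is invertible, with $\|J^{-1}\|_{\infty\to\infty}\le C$.*

*Proof.* **Step 1: which monomials occur.** Take a monomial in $(w,\theta)$ with a nonzero Taylor coefficient in $\kappa_T$. Set all variables that do not appear in it to zero. Let $\Gamma$ be the graph whose edges are the ties appearing in the monomial, and whose vertex set $V$ consists of their endpoints together with $T$. We claim the following.

1. Every component of $\Gamma$ meets $T$, and $S_{T'}\subseteq V$ whenever $\theta_{T'}$ appears.
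2. $V$ is connected in $\mathcal F$, so $|V|\ge\ell(T)$.
3. For a component $Q$ of $\Gamma$, let $t_Q=|T\cap Q|$. Let $x_Q$ be the sum of $|O_{T'}\cap Q|$ over the factors $\theta_{T'}$, with multiplicity. Then $x_Q\equiv t_Q\pmod 2$.

For claim 1, first consider a monomial of $\mu_T$. Components that miss $T$ cancel in the ratio $\langle y^T\rangle_m$, so they cannot occur. The ratio depends only on $(m_i)_{i\in V}$, so any $S_{T'}\not\subseteq V$ would leave a factor of mean zero. The claim passes to $\kappa_T$, which is a linear combination of products of moments over partitions of $T$.

For claim 2, suppose $V$ splits into two parts with no tie between them. Each $S_{T'}$ that appears lies in one part, so the moments factor across the parts. By claim 1, $T$ meets both parts, and so the cumulant vanishes. This is a contradiction.

For claim 3, reverse the signs of $m_i$ and $y_i$ on $Q$. Since $\pi$ is symmetric, multiplying every $\theta_{T'}$ by $(-1)^{|O_{T'}\cap Q|}$ multiplies $\kappa_T$ by $(-1)^{t_Q}$.

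**Step 2: counting powers of $\varepsilon$.** Let $e_Q\ge|Q|-1$ be the number of $w$-factors in $Q$, with multiplicity. We have $t_Q\ge1$, and $x_Q$ is odd if $t_Q=1$. Hence $2t_Q+x_Q\ge3$. The monomial therefore has $\varepsilon$-degree
$$\sum_Q(3e_Q+x_Q)\ \ge\ \sum_Q(3|Q|-2t_Q)\ =\ 3|V|-2|T|\ \ge\ d(T).$$
Equality holds exactly when
$$|V|=\ell(T),\quad\text{and every component has }e_Q=|Q|-1\text{ and }t_Q=x_Q=1.\tag{8}$$

This proves the factorization, and claim 2 covers the case $\ell(T)=\infty$. Since (8) requires a $\theta$-factor, $G_T(0,0)=0$. Lemma 9 and the maximum principle in $\varepsilon$ give $|G_T|\le r^{-|T|-d(T)}\le r^{-3\ell(T)}$.

**Step 3: the entries of $J$.** The entry $J_{T,T'}$ sums the coefficients of the monomials that satisfy (8) and have $\theta_{T'}$ as their only $\theta$-factor. By claim 1, it vanishes unless $\ell(T')\le\ell(T)$.

Suppose $\ell(T')=\ell(T)$, so that $V=S_{T'}$. Such a monomial has the same coefficient in $\kappa_T$ as in $\mu_T$. Indeed, in a product over a partition with several blocks, the moment carrying $\theta_{T'}$ would have to connect every unit of $V$ to its own block. Some component would then have $t_Q\ge2$.

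The coefficient in $\mu_T$ factors over the trees $Q$. Root each tree at its unit $t\in T$. Its factor is the $\pi$-expectation of $\prod_{i\in Q}\phi_{T',i}(m_i)$ times the coefficient of $\prod_{e\in Q}w_e$ in $\langle y_t\rangle_m$.

Let $v\ne t$ be a leaf, attached by the tie $e$. Summing out $y_v$ shows that $\langle y_t\rangle_m$ depends on $w_e$ and $m_v$ only through $w_em_v$. Since $\mathbb E_\pi[m\psi]=0$, the factor vanishes unless $v\in O_{T'}$. As $x_Q=1$, the tree must be a path $t=v_0,\dots,v_j$ ending at its only unit of $O_{T'}$, with $j=0$ allowed.

If $j\ge1$, let $\tilde m$ be the mean of $y_{v_1}$ on the path with $v_0$ removed, and let $w$ be the variable of the first tie. Then
$$\langle y_{v_0}\rangle_m=\frac{m_{v_0}+w\tilde m}{1+wm_{v_0}\tilde m}=m_{v_0}+w(1-m_{v_0}^2)\tilde m+O(w^2).$$
By induction, the coefficient is $m_{v_j}\prod_{l<j}(1-m_{v_l}^2)$. By (6), the factor of the path equals $1$.

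Thus, when $\ell(T')=\ell(T)$, **the entry $J_{T,T'}$ is the number of partitions of $S_{T'}$ into directed paths whose starting points form $T$ and whose end points form $O_{T'}$.**

**Step 4: triangularity.** Suppose such a partition exists, and put $S=S_{T'}$. Each unit of $S\setminus O_{T'}$ has a successor on its path, and these successors list $S\setminus T$. By (5), the lowest-numbered neighbors of the same units list $S\setminus T'$. Therefore
$$\sum_{i\in S\setminus T}f_S(i)\ \ge\ \sum_{i\in S\setminus T'}f_S(i).$$
Equality forces every successor to be the lowest-numbered neighbor. In that case $T=T'$ and the arcs are $u(c)\to c$. These arcs do form a partition into paths, because $u$ is injective and each arc moves closer to the root. Hence $J_{T,T}=1$.

Give each $T\in\mathcal T$ the rank
$$\Big(\ell(T),\ -\mathrm{color}(S_T),\ \sum_{i\in S_T\setminus T}f_{S_T}(i)\Big),$$
ordered lexicographically. If $J_{T,T'}\neq0$ and $T'\ne T$, then $T'$ has lower rank than $T$:

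- If $\ell(T')<\ell(T)$, this is immediate.
- If $\ell(T')=\ell(T)$ and $S_{T'}\ne S_T$, both sets are smallest connected supersets of $T$. So $S_T$ has the smaller color.
- If $S_{T'}=S_T$, the displayed inequality is strict.

There are boundedly many ranks, so $J-I$ is nilpotent of bounded index. Cauchy's estimate along complex lines gives $\|J\|_{\infty\to\infty}\le r^{-3k}$. The finite Neumann series now bounds $J^{-1}$. ∎

### A.4 Solving for the confounders

Let $G=(G_T)_{T\in\mathcal T}$, which is bounded by $r^{-3k}$ in the sup norm. Cauchy estimates along complex lines do not depend on the dimension. On the polydisc of half the size, they give
$$\|G(\varepsilon,0)\|_\infty\le C|\varepsilon|,\qquad\|\partial_\eta G(\varepsilon,\eta)-J\|_{\infty\to\infty}\le C(|\varepsilon|+\|\eta\|_\infty).$$
So there are constants $c_1,c_2\in(0,1)$ with the following property. For real $|\varepsilon|\le c_2$ and real $\|g\|_\infty\le c_2$, the map
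$$\eta\mapsto\eta-J^{-1}\big(G(\varepsilon,\eta)-g\big)$$
is a contraction of the real ball $\|\eta\|_\infty\le c_1$ into itself. Its fixed point solves $G(\varepsilon,\eta)=g$.

Let $\varepsilon\ne0$ be the real cube root of $\tanh\beta$. For small $\beta_0$, the bound $\|\theta\|_\infty\le|\varepsilon|$ ensures that Section A.1 supplies valid confounders. We can therefore prescribe
$$\kappa_T=\varepsilon^{d(T)}g_T\quad(T\in\mathcal T)\qquad\text{for any }\|g\|_\infty\le c_2 .\tag{9}$$

*Part (a).* The unconfounded model is obtained by setting $\theta=0$ and replacing $\pi$ with the point mass at $0$. Lemma 9 and Steps 1 and 2 apply to it unchanged, and (8) cannot hold. At coefficient $\beta'$, its cumulants are therefore at most $C|\varepsilon|^{d(T)+1}$ in absolute value for $T\in\mathcal T$. For small $\beta_0$, we can match them all by (9). Every nonempty subset of a connected set of at most $k$ units lies in $\mathcal T$, so the laws on such sets agree.

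*Part (b).* Take $g=0$. By Lemma 10, the remaining cumulants satisfy $|\kappa_T|\le(|\varepsilon|/r^3)^{\ell(T)}$. At most $N(2\Delta^2)^\ell$ sets have $\ell(T)=\ell$. For small $\beta_0$, it follows that
$$\sum_T|\kappa_T|\le N\sum_{\ell>k}\big(2\Delta^2|\varepsilon|/r^3\big)^\ell\le CN|\beta|^{k/3}.$$
Now $2^N\mathbb P(Y=y)=\sum_T\mu_Ty^T$ is the sum of $\prod\kappa_Ty^T$ over all families of disjoint nonempty sets. Hence
$$|2^N\mathbb P(Y=y)-1|\le\prod_T(1+|\kappa_T|)-1\le\exp\big(CN|\beta|^{k/3}\big)-1.$$

*Part (c).* Here $\mathcal T$ contains every nonempty set. The cumulants determine the law, depend continuously on it, and vanish at the uniform law. So (9) covers a neighborhood of the uniform law. ∎

## Appendix B. Proofs of Lemma 3 and Theorem 4

If $n=0$, take $C_l=0$. Otherwise $q\le\Delta$. Put $\delta=b-\beta$ and $s=b+\beta$, and define $D^{(l)}=b^lM-\beta^lM'\in\mathcal S$ for $l=0,1,2$. Then
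$$\Psi:=K_bMK_b-K_\beta M'K_\beta=D^{(0)}-WD^{(1)}-D^{(1)}W+WD^{(2)}W,\tag{10}$$
$$D^{(2)}=sD^{(1)}-\beta bD^{(0)},\qquad\delta M=D^{(1)}-\beta D^{(0)}.\tag{11}$$

**An identity on each tie.** For $i\sim j$, define
$$e_{ij}=D^{(2)}_{ij},\quad r_{ij}=D^{(2)}_{ii}-2D^{(1)}_{ij},\quad z_{ij}=D^{(0)}_{ij}-D^{(1)}_{ii}-D^{(1)}_{jj},\quad z_{ii}=D^{(0)}_{ii}.$$
The first relation in (11) gives
$$sD^{(1)}_{ii}=r_{ij}+2D^{(1)}_{ij}+\beta b\,z_{ii},\qquad sD^{(1)}_{ij}=e_{ij}+\beta b\big(z_{ij}+D^{(1)}_{ii}+D^{(1)}_{jj}\big).$$
Add the first equation to its version with $i$ and $j$ exchanged, multiply by $s$, and substitute the second equation. Using $s^2-4\beta b=\delta^2$ and the second relation in (11), we get
$$\delta^3(M_{ii}+M_{jj})=4e_{ij}+s(r_{ij}+r_{ji})+4\beta b\,z_{ij}+\beta(sb-\delta^2)(z_{ii}+z_{jj}).\tag{12}$$

It remains to recover $e$, $r$ and $z$ from $\Psi$ by linear maps of controlled norm. For each bridged unit $i$, fix a set $\Lambda_i$ of $q$ friends joined to $i$ by long ties. We regard $e$ as a matrix supported on the ties between bridged units. We regard $r$ as a matrix supported on the pairs $(i,j)$ with $i\sim j$ and $j$ central.

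**Recovering $e$.** Let $i\sim j$ be bridged, and take $i'\in\Lambda_i\setminus\{j\}$ and $j'\in\Lambda_j\setminus\{i\}$. Then $i'\neq j'$, and $i',i,j,j'$ is the only path of length at most three between them. Otherwise $ii'$ or $jj'$ would lie on a cycle of length at most six. So (10) gives $\Psi_{i'j'}=e_{ij}$.

Recover $e_{ij}$ as the average of these entries, of which there are at least $(q-1)^2$. The pair $(i',j')$ determines $(i,j)$, so
$$\|e\|_F\le\|\Psi\|_F/(q-1).$$

**Recovering $r$.** Let $j$ be central, $i\sim j$ and $c\in\Lambda_i\setminus\{j\}$. Since the tie $ic$ is long, every walk of length at most three from $c$ to $j$ begins with it. Thus
$$\Psi_{jc}=D^{(2)}_{ii}-D^{(1)}_{ij}-D^{(1)}_{ic}+\sum_{v\sim i,\ v\sim j}D^{(2)}_{iv}.$$
The last sum equals $(eW)_{ij}$, because all friends of $j$ are bridged. In the same way, for distinct $c,c'\in\Lambda_i$,
$$\Psi_{cc'}=D^{(2)}_{ii}-D^{(1)}_{ic}-D^{(1)}_{ic'},$$
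since a long tie lies in no triangle. For distinct $c,c'\in\Lambda_i\setminus\{j\}$, we therefore have
$$r_{ij}=\Psi_{jc}+\Psi_{jc'}-\Psi_{cc'}-2(eW)_{ij}.$$

Recover $r_{ij}$ by averaging over $(c,c')$. Each of the pairs $(j,c)$ and $(c,c')$ determines $i$. After summing over $(i,j)$, each entry of $\Psi$ has total averaging weight $O(1/q+\Delta/q^2)=O(\Delta/q^2)$. Jensen's inequality and $\|W\|\le\Delta$ give
$$\|r\|_F\le C\sqrt\Delta\,\|\Psi\|_F/q+2\Delta\|e\|_F\le C\Delta\|\Psi\|_F/q.$$

**Recovering $z$.** For a central unit $i$, and for an informative tie $ij$, equation (10) reads
$$\Psi_{ii}=z_{ii}+\sum_{v\sim i}r_{vi}+(WeW)_{ii},\qquad\Psi_{ij}=z_{ij}+\tfrac12\sum_{v\sim i,\ v\sim j}(r_{vi}+r_{vj})+(WeW)_{ij}.$$
So $z_{ii}$ and $z_{ij}$ are the corresponding entries of
$$\Psi-\tfrac12(Wr+r^\top W)-WeW,$$
whose Frobenius norm is at most $C\Delta^2\|\Psi\|_F/q$.

**Summing.** These recovery formulas are linear maps of an arbitrary symmetric $\Psi$, and they depend only on the network. Define the symmetric matrices $C_l$ by letting $\langle C_l,\Psi\rangle$, for $l=0,\dots,3$, be the following sums over informative ties:
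$$\sum e_{ij},\qquad\Delta^{-1}\sum(r_{ij}+r_{ji}),\qquad\Delta^{-2}\sum z_{ij},\qquad\Delta^{-3}\sum(z_{ii}+z_{jj}).$$
Cauchy–Schwarz gives $\|C_l\|_F\le C\sqrt n/q$. For $l=3$ we also use that each unit occurs at most $\Delta$ times in the sum. Summing (12) gives (4) with
$$(c_0,c_1,c_2,c_3)=\big(4,\ \Delta s,\ 4\Delta^2\beta b,\ \Delta^3\beta(sb-\delta^2)\big).$$
Each is at most $6$ in absolute value. This proves Lemma 3.

For Theorem 4, suppose two models have the same covariance, so that $K_\beta^{-1}MK_\beta^{-1}=K_b^{-1}M'K_b^{-1}$. Since $K_b$ and $K_\beta$ commute, $\Psi=0$. As $M_{ii}>0$, equation (4) forces $b=\beta$, and then $M=M'$. Finally, the mean $K_\beta^{-1}X\gamma$ determines $\gamma$. ∎

## Appendix C. Proof of Lemma 5

Say that unit $i$ *owns* the arguments of $\xi_i$. For a nonempty set $I$ of the independent variables, let $\Pi_I$ be the projection onto the corresponding term of the Hoeffding decomposition. Thus $\operatorname{Var}(Z)=\sum_I\mathbb E(\Pi_IZ)^2$. Let $o(I)$ be the set of units that own all of $I$, so that $|o(I)|\le2$.

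We have $\Pi_I\xi_i=0$ unless $i\in o(I)$. Hence $\operatorname{Var}(v^\top\xi)\le2\sum_iv_i^2\,\mathbb E\xi_i^2$, which is the first claim.

For the second claim, we may take $B$ symmetric. We have $\Pi_I(\xi_i\xi_j)=0$ unless $i$ and $j$ together own all of $I$. At most eight such ordered pairs have neither unit in $o(I)$. Indeed, one unit of the pair owns a fixed element of $I$, and the other owns a fixed element that the first does not own. Therefore
$$\Pi_I(\xi^\top B\xi)=2\sum_{i\in o(I)}\Pi_I\big(\xi_i(B\xi)_i\big)+\sum\pm B_{ij}\Pi_I(\xi_i\xi_j),$$
where the last sum runs over those pairs and the pairs within $o(I)$. There are at most $14$ terms in total. Applying Cauchy–Schwarz and summing over $I$ gives
$$\operatorname{Var}(\xi^\top B\xi)\le56\,\sigma_0^2\sum_i\big(\mathbb E(B\xi)_i^4\big)^{1/2}+14\,\sigma_0^4\|B\|_F^2.\tag{13}$$

Apply (13) to $B=vv^\top$ with $\|v\|=1$, and put $x=(\mathbb E(v^\top\xi)^4)^{1/2}$, which is finite. Together with the first claim, this gives $x^2\le56\sigma_0^2x+18\sigma_0^4$, so $x\le57\sigma_0^2$. Using this bound for each row of a general $B$ in (13) completes the proof. ∎

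## Appendix D. Proof of Theorem 6

For $|b|\le1/\Delta$, a vector with law $\mathcal N(0,K_b)$ can be written as
$$\sqrt{1-|b|\deg(i)}\;Z_i+\sqrt{|b|}\sum_{j\sim i}s_{ij}Z_{ij}.\tag{14}$$
Here the $Z_i$ and $Z_{ij}=Z_{ji}$ are independent standard normal variables, and the signs are chosen so that $|b|s_{ij}s_{ji}=-b$. So Lemma 5 applies to $\xi$ in (3), with $\sigma_0=3\sigma$.

Let $F=\Delta^{-1}WK_\beta^{-1}$, so that $\|F\|\le(1-\rho)^{-1}$. By Lemma 5 and Chebyshev's inequality, with probability at least $1-\alpha$ the following are all at most $C$ in absolute value, for each of the at most twelve $B\in\mathcal B$:

- the norms $\|P\xi\|$, $\|PF\xi\|$, $\|B\xi\|$ and $\|BF\xi\|$;
- the deviations of $\xi^\top B\xi$, $\xi^\top BF\xi$ and $\xi^\top FBF\xi$ from their means.

We work on this event. Since $M\in\mathcal S$, we have $\mathbb E\xi^\top B\xi=0$. The objective of Algorithm 1 is therefore at most $C$ at $(\beta,\gamma)$, and hence also at the minimizer $(b,g)=(\hat\beta,\hat\gamma)$. There the residual is
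$$R=\mu+\big(I-\Delta(b-\beta)F\big)\xi,\qquad\mu=K_bK_\beta^{-1}X\gamma-Xg,$$
with $\Delta|b-\beta|\le2$. It follows that $\|P\mu\|\le C$.

The vector $K_\beta^2\mu$ lies in the range of $P$. Hence
$$\|K_\beta\mu\|^2=(P\mu)^\top K_\beta^2\mu\le2\|P\mu\|\,\|K_\beta\mu\|.$$
So $\|K_\beta\mu\|\le C$ and $\|\mu\|\le C$.

Put $Q=K_bK_\beta^{-1}MK_\beta^{-1}K_b$. Expanding $R^\top BR$ and using the bounds above shows that it differs from $\langle B,Q\rangle$ by at most $C$. Thus $|\langle B,Q\rangle|\le C$ for all $B\in\mathcal B$.

Apply Lemma 3 with $M'=Q-Q^{\rm off}\in\mathcal S$. Then $\Psi=K_\beta Q^{\rm off}K_\beta$, and
$$\langle C_l,\Psi\rangle=\big\langle C_l^{\rm off}-\beta(WC_l+C_lW)^{\rm off}+\beta^2(WC_lW)^{\rm off},\ Q\big\rangle.$$
Each of the three terms is zero or a multiple of a member of $\mathcal B$. Since $|\beta|\,\|W\|\le1$, each has Frobenius norm at most $2\|C_l\|_F$. Equation (4) now gives
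$$2n\tau^2|b-\beta|^3\le C\sqrt n/q,$$
which is the first bound.

For the second bound, set $u=g-\gamma$ and $v=b\gamma-\beta g$. Then
$$K_b^{-1}X_ag-K_\beta^{-1}X_a\gamma=K_b^{-1}K_\beta^{-1}(X_au+WX_av),\qquad Xu+WXv=-K_\beta\mu.$$
The norm of the first expression is thus at most $(1-\rho)^{-2}\omega(a)\|K_\beta\mu\|\le C\omega(a)$. ∎

## Appendix E. Proof of Theorem 7

The two laws are chosen to agree to second order in $t$. The same device yields the exponent $1/6$ for two-component mixtures (Heinrich and Kahn, 2018).

By (14), the fields have the form required in Section 2.1, and $\mathbb EU_i^4=3\le\sigma^4$. We have $M=K_{\beta_*+3t}+K_{\beta_*+t}=2K_{\beta_*+2t}$. So $\mathbb P_t$ is the centered Gaussian law with covariance
$$\Sigma_t=2K_{\beta_*+2t}K_{\beta_*+t}^{-2}.$$

For an eigenvalue $\lambda$ of $W$, put $x=1-\beta_*\lambda\in[\frac12,\frac32]$ and $y=t\lambda\in[-\frac16,\frac16]$. The corresponding eigenvalue of $\Sigma_t^{-1}\Sigma_{-t}$ is
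$$\nu_\lambda=\frac{(x+2y)(x-y)^2}{(x-2y)(x+y)^2}=1+\frac{4y^3}{(x-2y)(x+y)^2}.$$
It lies between two positive absolute constants, and $|\nu_\lambda-1|\le C|t\lambda|^3$. Therefore
$$\mathrm{KL}(\mathbb P_{-t}\,\|\,\mathbb P_t)=\tfrac12\sum_\lambda(\nu_\lambda-1-\log\nu_\lambda)\le Ct^6\operatorname{tr}W^6.$$

Take $t=c\min\{\rho/\Delta,(\operatorname{tr}W^6)^{-1/6}\}$ with $c$ a small absolute constant. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Their coefficients differ by $2t$, so under one of them any estimator has error at least $t$ with probability at least $1/4$. ∎
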